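\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Strategyproof Market Makers with Nodal Prices:\\ A Tight $3/7$ Welfare Guarantee for\\ Linear Demand and One-Parameter Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much welfare the market maker of a transmission constrained electricity market can secure when generation costs are private and its only instruments are power flows and nodal prices. Each node has a known linear demand curve and at most one generator. The generator and the load settle at the same price, and there are no side payments. When each generator's possible costs are ordered by one private parameter, we show that the welfare-maximizing flows can be implemented in dominant strategies on every network. A lottery between this rule and the rule that ships nothing attains $3/7$ of the optimal welfare in expectation. No lottery over strategyproof rules guarantees more on all networks, even for linear costs. On radial networks whose demand curves share a price intercept, the first rule alone attains $2/3$. That rule may run a deficit. If deficits are forbidden, a different lottery attains a constant fraction on radial networks, for arbitrary private convex costs, while no constant fraction can be guaranteed on meshed networks.
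\end{abstract}

\section{Introduction}

A wholesale electricity market settles its trades at nodal prices. The generator and the load at a node face one price per unit, and the market maker (or market operator) moves power between nodes within the limits of the grid. This arrangement is efficient if generators reveal their costs, but it gives them no reason to do so. The textbook remedy is the Vickrey--Clarke--Groves (VCG) mechanism~\cite{groves}, which pays each generator an individually computed sum and so gives up settlement at a common nodal price.

Bose, Cai, Low and Wierman~\cite{bose} proposed to keep nodal prices and to redesign the market maker instead. They compared three objectives in a networked Cournot game, and found that the choice affects both the existence of an equilibrium and the direction of the flows. They asked for a principled treatment of the design problem. They also noted that it had not been studied for generators that bid supply curves.

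\emph{We determine how much a market maker can guarantee with flows and nodal prices alone, if truthful bidding is to be a dominant strategy.} Our generators bid their costs, fully anticipate how the market will be cleared, and need to know nothing about one another. We optimize over all clearing rules, not over a family of objectives.

The difficulty is that the market maker cannot move money without moving power. Raising a generator's price reduces the consumption of the load beside it. The freed power must then be exported, which disturbs prices and incentives elsewhere, or not be produced, which changes the generator's cost by a privately known amount. The usual payment formulas of mechanism design therefore do not apply.

\subsection{Contributions of this paper}

As in~\cite{bose}, demand is linear and known, and each node has at most one generator. The first two results assume that each generator's possible costs are ordered by one private parameter. This covers the quadratic costs of~\cite{bose} as well as linear costs, with or without known capacities.

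Our first result (Theorem~\ref{thm:flows}) is that, on every network, nodal prices can make truthful bidding dominant while every line carries exactly its welfare-maximizing flow. The remaining distortion is local. It is at most the welfare that the nodes could have created in isolation. On radial networks with a common demand intercept, it is at most one third of the optimum. By contrast, no objective secures any fixed fraction of the optimum in the game of~\cite{bose}, even on two nodes.

Our second and main result (Theorem~\ref{thm:tight}) solves the worst-case design problem. Among lotteries over strategyproof rules, the largest fraction of the optimal welfare that can be guaranteed on all networks is exactly $3/7$. The upper bound already holds for linear costs.

Our third result (Theorem~\ref{thm:budget}) concerns market makers that may never lose money. On radial networks a lottery still guarantees the constant fraction $3/68$, even if the entire convex cost function is private. On some meshed networks with $n$ nodes, the best guarantee is $O(1/\sqrt n)$.

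\subsection{Related literature}

\emph{Networked Cournot competition:} Cai, Bose and Wierman~\cite{cai} extend~\cite{bose} to weighted sums of surpluses and search for good weights. Como et al.~\cite{como} treat more general demand and welfare functions. In both papers the market maker moves simultaneously with the firms. When the firms move first, pure equilibria may fail to exist~\cite{bbs}. Pang et al.~\cite{pang} show that a family of allocation objectives then loses a factor linear in the number of markets. Their constant bounds for other platform designs do not involve transmission constraints.

\emph{Supply function competition:} Tang and Jain~\cite{tang} show that locational marginal pricing can have no pure equilibrium, or arbitrarily inefficient ones. Lin and Bitar~\cite{lin}, building on~\cite{jt}, bound the loss when no supplier is pivotal and the operator moves simultaneously with the generators. We need neither assumption.

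\emph{Mechanism design:} Known incentive schemes for regulated firms and network markets choose payments freely~\cite{loeb,karaca,heymann}. Anton and Gertler~\cite{anton} observed that a regulator can use an external market to lower the cost of providing incentives. Amador and Bagwell~\cite{amador} study the regulation of a single monopolist without transfers, which is close to our model on one node. Our proofs borrow several standard ideas. These are the use of monotonicity and adjacent incentive constraints~\cite{myerson}, VCG payments inside one subroutine, and the fact that few agents can influence a large public decision~\cite{rob,mailath}. We know of no earlier constant welfare guarantee in dominant strategies for general transmission networks where generators and price-responsive loads settle at the same nodal prices.

\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

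We write $x_+=\max\{x,0\}$, and $\mathbf 1$ for the vector of ones. The vector $v_{-k}$ is $v$ without its $k$-th entry. Inequalities between vectors hold entrywise.

\subsection{Network model}

There are $n$ nodes. The load at node $k$ has inverse demand $p_k(d)=a_k-b_kd$, with $a_k,b_k>0$. Its utility and its demand at price $P$ are
\[
U_k(d)=a_kd-\tfrac12 b_kd^2,\qquad D_k(P)=(a_k-P)_+/b_k .
\]
If node $k$ produces $q_k$ and consumes $d_k$, its \emph{re-balancing quantity} is $r_k=d_k-q_k$ and its export is $e_k=-r_k$. In the DC power flow model, $r$ must lie in
\[
R=\{r\in\mathbb R^n:\ \mathbf 1^\top r=0,\ |Hr|\le f\},
\]
where $H$ is the shift-factor matrix and $f$ is the vector of line capacities. The set $R$ is a compact polytope containing $0$. The network is \emph{radial} if it is a tree, and \emph{meshed} otherwise.

\subsection{Generator costs and welfare}

Generator $k$ has a known capacity $X_k\in[0,\infty]$, where $X_k=0$ means that there is no generator. Its cost $C_k$ is continuous, convex and nondecreasing on $[0,X_k]$, with $C_k(0)=0$. The market maker knows a set of possible costs for each generator, but not the true one.

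We say that costs are \emph{ordered} if each such set has the form $\{C_k(\cdot\,;c):c\in\Theta_k\}$ with $\Theta_k\subseteq\mathbb R$, where $C_k(\cdot\,;c)-C_k(\cdot\,;c')$ is strictly increasing whenever $c>c'$. We call $c$ the generator's \emph{type}. Examples are $cq^2$ and $cq$.

An allocation $(q,d)$ is feasible if $0\le q\le X$, $d\ge0$ and $d-q\in R$. Its social welfare is
\[
W=\sum_k\big(U_k(d_k)-C_k(q_k)\big).
\]
Let $W^*$ be the maximum welfare, and $W^*_{-k}$ the maximum subject to $q_k=0$. The welfare available without the network is $A=\sum_kA_k$, where
\[
A_k=\max_{0\le x\le X_k}\big(U_k(x)-C_k(x)\big).
\]

\subsection{Market maker designs}

A \emph{clearing rule} maps reported costs to a vector $r\in R$ and nodal prices $P_1,\dots,P_n$. The load at $k$ buys $d_k=D_k(P_k)$. The generator produces $q_k=d_k-r_k$, which must lie in $[0,X_k]$, and earns
\[
\pi_k=P_kq_k-C_k(q_k).
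\]
There are no other payments. This is the settlement rule of~\cite{bose}, except that the price may exceed $a_k$ when the load buys nothing. Without that provision, a generator whose unit cost exceeds $a_k$ could never be paid enough to run.

\subsection{Competitive model}

A clearing rule is \emph{strategyproof} if, whatever the others report, each generator maximizes its profit by reporting its true cost, and this profit is non-negative. By the revelation principle, this covers every bid format in which generators have dominant strategies and participate voluntarily.

A \emph{strategyproof market maker} is a lottery over strategyproof clearing rules. Truthful bidding thus remains dominant even if the draw is announced before the bids are made. The market maker \emph{guarantees} $\alpha$ if $\E[W]\ge\alpha W^*$ for every profile of costs. It is \emph{revenue adequate} if its merchandising surplus $\sum_kP_kr_k$ is non-negative for all reports and all draws.

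For comparison, consider the game of~\cite{bose}, in which generators with costs $c_kq_k^2$ choose quantities and take $r$ as given. Join two nodes by a line of capacity $1$, and let $a_1=a_2=b_2=c_1=1$ and $b_1=c_2=K$. At any equilibrium, under any objective, an active generator has $(b_k+2c_k)q_k=p_k(d_k)\le1$. Hence $W\le2/K$, although $W^*\ge1/6$ for every $K$.

\section{Existence of a strategyproof market maker}
\label{sec:exist}

The model raises three questions.
\begin{itemize}
\item[1.] Can a strategyproof market maker use the network efficiently?
\item[2.] What is the best guarantee available on all networks?
\item[3.] What remains if deficits are forbidden?
\end{itemize}
This section answers the first. Sections~\ref{sec:tight} and~\ref{sec:budget} answer the other two.

\begin{theorem}
\label{thm:flows}
Suppose that costs are ordered. On every network there is a strategyproof clearing rule whose vector $r$ is always that of a welfare-maximizing allocation, and under which:
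\begin{enumerate}[(a)]
\item $\pi_k\le W^*-W^*_{-k}$ for every $k$;
\item $W\ge W^*-A$;
\item $W\ge\frac23W^*$ if the network is radial and $a_1=\dots=a_n$.
\end{enumerate}
\end{theorem}

Part (a) says that no generator earns more than it would under VCG. Part (b) says that the rule is nearly efficient whenever most of the welfare comes from trade between nodes.

The rule fixes the efficient flows first. It then lets any change in the price at node $k$ be absorbed by the output of generator $k$, so that each price can serve the incentives of one generator without disturbing the others. The following lemma, proved in the Appendix, shows that suitable prices exist and never require production above the efficient level. It concerns a single node, whose subscript we drop. The function $F$ is the value of its exports to the rest of the network.

\begin{lemma}
\label{lem:price}
Let the costs $C(\cdot\,;c)$, $c\in\Theta$, be ordered. Let $F$ be finite, concave and upper semicontinuous on a compact interval $I\ni0$. For $x\ge0$, put
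\[
V(x)=\max\{U(d)+F(e): d\ge0,\ e\in I,\ d+e=x\}.
\]
For each $c$, let $(d^*(c),e(c))$ maximize $U(d)+F(e)-C(d+e;c)$ subject to $d\ge0$, $e\in I$ and $0\le d+e\le X$. Put $q^*=d^*+e$. Then there are prices $P(c)$ such that $d=D(P)$, $q=d+e$ and $u(c)=P(c)q(c)-C(q(c);c)$ satisfy the following at every $c$:
\begin{enumerate}[(i)]
\item $P\ge p(d^*)$ and $0\le q\le q^*$;
\item $u(c)\ge0$, and $u(c)\ge P(c')q(c')-C(q(c');c)$ for all $c'\in\Theta$;
\item $Pq\le U(d)+F(e)-V(0)$;
\item $x\,p(x-e)-C(x;c)\le u(c)$ for all $x\in[q,q^*]$.
\end{enumerate}
\end{lemma}

We also use two elementary facts. Both are standard, and their proofs are included in the Appendix.

\begin{lemma}
\label{lem:node}
At each node $k$:
\begin{enumerate}[(a)]
\item for all $d\ge0$ and $q\in[0,X_k]$,
\begin{multline*}
U_k(d)-C_k(q)\\ \le A_k+U_k((d-q)_+)-C_k((q-d)_+);
\end{multline*}
\item the monopoly output $x$, which maximizes $x\,p_k(x)-C_k(x)$, has $U_k(x)-C_k(x)\ge\frac34A_k$.
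\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:tree}
On a radial network, let $q,d\ge0$ and $d-q\in R$. There are shipments $y_{kj}\ge0$ with row sums $q$ and column sums $d$ that have the following property. Whenever $0\le y'\le y$, the row sums $q'$ and column sums $d'$ of $y'$ satisfy $d'-q'\in R$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:flows}]
For each profile of reports, select a welfare-maximizing allocation $(q^*,d^*)$ and set $r=d^*-q^*$.

Fix a node $k$ and the other reports. Let $F(e)$ be the largest total welfare of the other nodes when $k$ exports $e$. This function is concave and upper semicontinuous on a compact interval containing $0$, and $V(0)=W^*_{-k}$. The selected allocations solve the maximization in Lemma~\ref{lem:price}, so we may take $P_k$ from that lemma. Do this for every node. The outcome is feasible by (i), and the rule is strategyproof by (ii).

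Write $W=W^*-\sum_kL_k$, where
\begin{gather*}
L_k=\psi_k(q_k^*)-\psi_k(q_k),\\
\psi_k(x)=U_k(x-e_k)-C_k(x).
\end{gather*}
The function $\psi_k$ is concave on $[(e_k)_+,X_k]$ and is maximized at $q_k^*$. In particular $L_k\ge0$.

\emph{Part (a).} Subtracting $C_k(q_k)$ from both sides of (iii) gives
\begin{equation}
\label{eq:vcg}
\pi_k+L_k\le W^*-W^*_{-k}.
\end{equation}

\emph{Part (b).} Since $(e_k)_+\le q_k\le q_k^*$, we have
\[
\psi_k(q_k)\ge\psi_k((e_k)_+)=U_k((-e_k)_+)-C_k((e_k)_+).
\]
Lemma~\ref{lem:node}(a), applied to $(q_k^*,d_k^*)$, now gives $L_k\le A_k$.

\emph{Part (c).} Let $a$ be the common intercept. We first show that $L_k\le\pi_k/2$. Take an allocation attaining $V(x)$ and cancel all shipments from $k$, as Lemma~\ref{lem:tree} permits. Utility falls by at most $ax$, so $V(x)-V(0)\le ax$. By (iii), $P_kq_k\le aq_k$. Hence either $q_k=0$ or $P_k=p_k(d_k)$, and in both cases
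\[
\pi_k=q_kp_k(q_k-e_k)-C_k(q_k).
\]
If $q_k=q_k^*$ then $L_k=0$. Otherwise put $\mu=p_k(d_k)-C_k'(q_k+)$. By (iv), the right derivative of $x\,p_k(x-e_k)-C_k(x)$ at $q_k$ is non-positive, that is, $\mu\le b_kq_k$. Convexity gives $\pi_k\ge\mu q_k$, and also $\psi_k'(x)\le\mu-b_k(x-q_k)$ for almost all $x>q_k$. Therefore
\[
L_k\le\frac{\mu_+^2}{2b_k}\le\frac{\mu_+q_k}{2}\le\frac{\pi_k}{2}.
\]
With \eqref{eq:vcg}, this yields $3L_k\le W^*-W^*_{-k}$.

Finally, let $y$ be the shipments of $(q^*,d^*)$, and put
\[
\beta_k=\sum_{j:\,d_j^*>0}y_{kj}\frac{U_j(d_j^*)}{d_j^*}-C_k(q_k^*).
\]
Then $\sum_k\beta_k=W^*$. Average utility is decreasing, so canceling the shipments from $k$ leaves welfare at least $W^*-\beta_k$. Thus $W^*-W^*_{-k}\le\beta_k$, and $3\sum_kL_k\le W^*$.
\end{IEEEproof}

\section{Market maker design and optimal efficiency}
\label{sec:tight}

The rule of Theorem~\ref{thm:flows} may have to pay an exporter so well that its neighbors buy nothing. It then loses the welfare of local trade. The \emph{islanding rule} has the opposite weakness. It sets $r=0$ and charges the reported monopoly price at each node. It is strategyproof, because a truthful generator gets its best point on the local demand curve. Our main result is that, in the worst case, nothing improves on a lottery between the two.

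\begin{theorem}
\label{thm:tight}
\mbox{}
\begin{enumerate}[(a)]
\item Suppose that costs are ordered. The market maker that uses the rule of Theorem~\ref{thm:flows} with probability $3/7$, and the islanding rule otherwise, is strategyproof and guarantees $3/7$ on every network.
\item For every $\alpha>3/7$ there is a market in which no strategyproof market maker guarantees $\alpha$. It has positive line capacities and linear costs $c_kq_k$, each with finitely many possible values of $c_k$.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:flows}(b) and Lemma~\ref{lem:node}(b), since
\[
\E[W]\ge\tfrac37(W^*-A)+\tfrac47\cdot\tfrac34A=\tfrac37W^*.
\]

Part (b) is proved in the Appendix. It uses a network in which loop flows force many nodes to export almost equal amounts, so that trade is a joint project which few generators can influence. If the project would go ahead when a generator claims a very high cost, that generator must receive a high price even when its cost is low. Its local market then closes. If the project would not go ahead, local market power costs about a quarter of the local welfare. The market maker must therefore choose between the gains from trade and $\frac34A$. When these are equal, $W^*$ is about $\frac74A$, and either choice yields $3/7$ of it.

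We do not put the lottery forward as an operating procedure. Its role is to identify the exact worst-case cost of combining dominant strategies with a shared nodal price, since VCG with side payments attains the full optimum. Theorem~\ref{thm:flows}(b) and (c) give conditions under which no lottery is needed.

\section{Merchandising surplus and network topology}
\label{sec:budget}

Efficient flows can leave the market maker with a deficit. Take two nodes with a common intercept $a$ and an uncongested line. Let the only generator sit at node $1$, with cost $cq$ and $c\in[0,a]$. The efficient export is $(a-c)/b_2$, and the price $P_1=(a+c)/2$ makes truthful bidding optimal. The market maker then buys at $(a+c)/2$ and sells at $c$.

The next result shows that deficits can be avoided at bounded cost on trees, but not in general. Its proof is in the Appendix.

\begin{theorem}
\label{thm:budget}
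\mbox{}
\begin{enumerate}[(a)]
\item On every radial network there is a strategyproof, revenue adequate market maker that guarantees $3/68$. Costs need not be ordered: each generator may have any cost allowed in Section~\ref{sec:model}.
\item There are meshed networks with $n$ nodes, with linear costs taking two possible values, on which every strategyproof, revenue adequate market maker guarantees only $O(1/\sqrt n)$.
\end{enumerate}
\end{theorem}

We have not optimized the constant in (a). The market maker there mixes three rules: islanding, a procurement auction, and a purchase at posted prices. The auction may push a nodal price so low that the local load takes power meant for export. The key step is that any power diverted in this way would have been offered at the posted price. Part (b) carries the public goods argument of~\cite{rob,mailath} over to the network used for Theorem~\ref{thm:tight}.

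\section{Conclusion and future work}

With linear demand, at most one generator per node and ordered costs, flows and nodal prices suffice to make truthful bidding dominant and to operate every line efficiently. The best worst-case guarantee of a lottery over strategyproof rules is $3/7$. Without deficits, a constant guarantee survives on radial networks and is lost on meshed ones.

We do not know whether a constant guarantee is possible on meshed networks when the whole cost function is private. Also open are the best constants for deterministic rules, for radial networks, and for purely quadratic costs, as well as the case of several generators sharing one nodal price.

\appendix

\subsection*{Proof of Lemma~\ref{lem:price}:}

\textbf{Step 1: monotonicity.} Since $U$ is strictly concave, $V(x)$ is attained at a unique split $(\delta(x),\epsilon(x))$. Both components are nondecreasing in $x$. Indeed, suppose that $x<x'$ and $h=\delta(x)-\delta(x')>0$. Then $\epsilon(x')-\epsilon(x)>h$. The splits $(\delta(x'),\epsilon(x)+h)$ and $(\delta(x),\epsilon(x')-h)$ are feasible for $x$ and $x'$. By concavity of $F$ their total value is no smaller, which contradicts uniqueness. Exchanging the roles of $U$ and $F$ handles $\epsilon$.

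The function $V$ is concave. Extra output can always be consumed locally, so $V'(x'+)\ge p(\delta(x'))$. Hence, for $0\le x\le x'$,
\begin{equation}
\label{eq:slope}
V(x')-V(x)\ge p(\delta(x'))\,(x'-x).
\end{equation}

The output $q^*(c)$ maximizes $V-C(\cdot\,;c)$ on $[0,X]$. Adding the optimality inequalities of two types shows that $q^*$ is nonincreasing in $c$, because costs are ordered. So are $d^*=\delta(q^*)$ and $e=\epsilon(q^*)$.

\textbf{Step 2: prices for finitely many types.} Let $c_1>\dots>c_t$, and index everything that belongs to $c_i$ by $i$. Add an initial outcome with $q_0=q_0^*=0$, $d_0=d_0^*=\delta(0)$, $e_0=\epsilon(0)$ and $P_0=p(d_0)$. Then $q_i^*$, $d_i^*$ and $e_i$ are nondecreasing in $i\ge0$.

Given outcome $i-1$, let
\[
v_i=P_{i-1}q_{i-1}-C_i(q_{i-1})
\]
be what type $i$ would earn from it. Call a price $P\ge p(d_i^*)$ \emph{admissible} if $q=D(P)+e_i$ satisfies $q\ge0$ and $Pq-C_i(q)\ge v_i$. Such a price has $q\le q_i^*$.

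Some admissible price has $q\ge q_{i-1}$. If $e_i>0$ and $e_i\ge q_{i-1}$, any large price will do. Otherwise take $P=p(q_{i-1}-e_i)$. It gives output $q_{i-1}$, and it is at least $p(d_i^*)$ because $q_{i-1}\le q_i^*$. If $q_{i-1}=0$, the profit is $0=v_i$. If $q_{i-1}>0$, then $d_{i-1}\ge q_{i-1}-e_i>0$, so $P\ge p(d_{i-1})=P_{i-1}$ and the profit is at least $v_i$.

Let $P_i$ be the least admissible price. Then $q_i\ge q_{i-1}$, $u_i\ge v_i$, and (i) holds. Every price in $[p(d_i^*),P_i)$ earns less than $v_i$, which gives (iv). By continuity, one of two cases occurs:
\begin{itemize}
\item \emph{floor:} $P_i=p(d_i^*)$, and so $q_i=q_i^*$;
\item \emph{tie:} $P_i>p(d_i^*)$ and $u_i=v_i$.
\end{itemize}

\textbf{Step 3: property (ii).} Type $i$ weakly prefers outcome $i$ to outcome $i-1$. We claim that, for $i\ge2$, type $i-1$ has the opposite weak preference. In the tie case,
\begin{align*}
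P_iq_i-P_{i-1}q_{i-1}&=C_i(q_i)-C_i(q_{i-1})\\
&\le C_{i-1}(q_i)-C_{i-1}(q_{i-1}),
\end{align*}
as required. In the floor case, the optimality of $q^*_{i-1}$ and \eqref{eq:slope} give
\[
C_{i-1}(q_i^*)-C_{i-1}(q^*_{i-1})\ge P_i\,(q_i^*-q^*_{i-1}).
\]
Since $P_i\le p(d^*_{i-1})$, it follows that
\[
P_iq_i-C_{i-1}(q_i)\le p(d^*_{i-1})q^*_{i-1}-C_{i-1}(q^*_{i-1}).
\]
The right side is at most $u_{i-1}$ by (iv). This proves the claim.

Because $q_i\ge q_{i-1}$ and costs are ordered, every type $j\ge i$ weakly prefers outcome $i$ to $i-1$, and every type $j<i$ weakly prefers $i-1$ to $i$. Each type therefore likes its own outcome best among $0,\dots,t$. Outcome $0$ has zero profit, so (ii) follows.

\textbf{Step 4: property (iii).} Put $Z_i=U(d_i)+F(e_i)-P_iq_i$. We show by induction that $Z_i\ge V(0)=Z_0$. In the floor case, $Z_i=V(q_i^*)-p(d_i^*)q_i^*$, and \eqref{eq:slope} applies.

In the tie case we first check that $d_{i-1}\le d_i$. If $d_i^*=0$, then $d_{i-1}\le d_{i-1}^*=0$. If $d_i^*>0$, put $\lambda=p(d_i^*)$. Output and local consumption could be reduced together, so optimality implies that $C_i$ has slope at most $\lambda$ on $[0,q_i^*]$. The tie then gives
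\[
(P_i-\lambda)q_i\le(P_{i-1}-\lambda)q_{i-1}.
\]
Here $q_i>0$, for otherwise $v_i=0$ and $\lambda$ would be admissible. So the left side is positive. As $q_{i-1}\le q_i$, we get $P_i\le P_{i-1}$ and $d_{i-1}\le d_i$.

Now let $w(d,e)=U(d)+F(e)-C_i(d+e)$. The tie means that
\[
Z_i-Z_{i-1}=w(d_i,e_i)-w(d_{i-1},e_{i-1}).
\]
Among feasible pairs with $d\le d_i^*$ and $e\le e_i$, the function $w$ is nondecreasing in each argument. Indeed, $U$ and $F$ are concave and $C_i$ is convex. So raising one argument by $h$ gains at least as much as the same step ending at the maximizer $(d_i^*,e_i)$, and that step gains a non-negative amount. Hence $Z_i\ge Z_{i-1}$.

\textbf{Step 5: arbitrary sets of types.} The price given to type $c$ in Step~2 is at least $p(d^*(c))$. If $e(c)\le0$, it is at most $a$, by the choice of an admissible price made there. If $e(c)>0$, then by (iii) it is at most
\[
\max\{a,\ (F(e(c))-V(0))/e(c)\}.
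\]
Let $K_c$ be the compact set of prices within these bounds that satisfy (i). It does not depend on the other types. Conditions (ii)--(iv) define closed subsets of $\prod_cK_c$, and each involves at most two types. By Steps 2--4, any finitely many of them can be met together. Tychonoff's theorem then gives prices that meet all of them. $\hfill\blacksquare$

\subsection*{Proof of Lemmas~\ref{lem:node} and~\ref{lem:tree}:}

For Lemma~\ref{lem:node}(a), let $z=\min\{q,d\}$. Concavity and convexity give $U_k(d)\le U_k(z)+U_k(d-z)$ and $C_k(q)\ge C_k(z)+C_k(q-z)$. Subtract, and use $U_k(z)-C_k(z)\le A_k$.

For (b), let $M$ be the monopoly profit and let $z$ attain $A_k$. Producing $z/2$ earns at least $A_k/2$, so $M\ge A_k/2$. By strong concavity, producing $z$ earns at most $M-b_k(z-x)^2$. Hence
\[
A_k\le M-b_k(z-x)^2+\tfrac12b_kz^2\le M+b_kx^2 .
\]
The welfare at $x$ is $M+\frac12b_kx^2\ge\frac12(M+A_k)\ge\frac34A_k$.

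For Lemma~\ref{lem:tree}, put $y_{kk}=\min\{q_k,d_k\}$. Decompose the line flows into directed paths from exporting to importing nodes, and let $y_{kj}$ be the amount on the path from $k$ to $j$. On a tree the injections determine the flows by conservation alone. Reducing the shipments therefore reduces every line flow in absolute value. $\hfill\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:tight}(b):}

\textbf{The fan network.} A hub $0$ with no generator is joined to each of the nodes $1,\dots,m$ by a line of capacity $\eta$. For $1\le k<m$, nodes $k$ and $k+1$ are joined by a line of capacity $1/m^2$. All lines have unit susceptance.

Let $z_k$ be the flow from $k$ to the hub, and $s=d_0/m$ the mean of the $z_k$. The flow from $k$ to $k+1$ is $z_k-z_{k+1}$. So $|z_k-s|\le(m-1)/m^2$ and $|e_k-z_k|\le2/m^2$. Every feasible allocation therefore satisfies
\begin{equation}
\label{eq:fan}
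0\le s\le\eta,\qquad |e_k-s|\le2/m\quad(1\le k\le m).
\end{equation}
It is feasible to have $e_k=\eta$ for all $k\ge1$.

\textbf{The market.} Let $\eta=1/N$ with $N\ge3$, and let $m\ge4N^2$. Then $|e_k-s|\le\eta^2/2$ and $|e_k|\le2\eta$. Nodes $1,\dots,m$ have $a_k=b_k=1$, unlimited capacity and cost $c_kq_k$.

Draw the $c_k$ independently. With probability $\eta$, $c_k$ equals $\bar c=1+2N^2$. Otherwise it is uniform on the \emph{low types} $\{\eta,2\eta,\dots,1\}$. The hub has $a_0=\E[c_k]+1/(8\eta)$ and $b_0=1/m^2$.

Put $\theta_k=1-c_k$. Welfare splits as $W=T+\sum_{k\ge1}w_k$, where
\[
T=U_0(ms)-\sum_{k\ge1}c_ke_k,\qquad w_k=\theta_kd_k-\tfrac12d_k^2 .
\]
Below, $O(\eta)$ hides an absolute constant, and $O_\eta$ hides a constant that depends only on $\eta$. The allocation with $e_k=\eta$ and $d_k=(\theta_k)_+$ shows that
\begin{equation}
\label{eq:opt}
\E[W^*]\ge\big(\tfrac18+\tfrac16-O(\eta)\big)m-1 .
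\end{equation}

Fix a strategyproof clearing rule, a node $k\ge1$ and the reports $c_{-k}$.

\textbf{Claim 1:} \emph{the mean of $w_k$ over the low types is at most $\frac18+O(\eta)$.}

Drop the subscript $k$, and index the low types by $\theta_i=i\eta$ for $0\le i<N$. Let $u_i$ be the profit of type $i$. We have $d_i\le1$: if $q_i>0$ the price is positive, and if $q_i=0$ then $d_i\le2\eta$. The price is at least $1-d_i$, so $u_i\ge(\theta_i-d_i)q_i$. Equality holds when $d_i>0$, and in that case
\begin{equation}
\label{eq:cap}
u_i=(\theta_i-d_i)(d_i+e_i)\le\tfrac14(1+2\eta)^2 .
\end{equation}
Since $|q_i-d_i|\le2\eta$,
\[
w_i\le\theta_iq_i-\tfrac12q_i^2+O(\eta)\le\tfrac12(\theta_iq_i+u_i)+O(\eta).
\]
Type $i+1$ may imitate type $i$, so $u_{i+1}\ge u_i+\eta q_i$. This implies
\[
\theta_{i+1}u_{i+1}-\theta_iu_i\ge\eta(\theta_iq_i+u_i).
\]
If all $d_i$ vanish, the claim is trivial. Otherwise let $J$ be the last index with $d_J>0$. Then $w_i=0$ for $i>J$, and $w_J\le\frac12$. Summing over $i<J$ gives $\eta\sum_iw_i\le\frac12\theta_Ju_J+O(\eta)$. Now apply \eqref{eq:cap} to $u_J$.

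\textbf{Claim 2:} \emph{if $s\ge\eta^2$ at the reports $(\bar c,c_{-k})$, then $w_k=0$ for every low type.}

At those reports $q_k\ge e_k\ge\eta^2/2$. The profit is non-negative, so $P_k\ge\bar c$. A low type can therefore earn at least $(\bar c-1)\eta^2/2=1$ by reporting $\bar c$, and it earns no less by reporting truthfully. This exceeds the bound in \eqref{eq:cap}, so $d_k=0$.

\textbf{Averaging.} Let $G$ be the event $s<\eta^2$. Type $\bar c$ has $w_k\le0$. The two claims and independence give
\[
\E[w_k]\le\big(\tfrac18+O(\eta)\big)\Pr(G\mid c_k=\bar c).
\]
Let $Y$ be the number of generators of type $\bar c$. Its mean is $m\eta$ and its variance is at most $m\eta$. Hence
\[
\sum_k\Pr(G\mid c_k=\bar c)=\frac{\E[Y1_G]}{\eta}\le m\Pr(G)+\sqrt{\frac m\eta}.
\]
By \eqref{eq:fan}, $T\le s(ma_0-\sum_kc_k)+2\bar c$. The sum $\sum_kc_k$ has standard deviation at most $\bar c\sqrt m$, and $\E[s]/\eta\le1-\Pr(G)+\eta$. So
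\[
\E[T]\le\tfrac m8\big(1-\Pr(G)+\eta\big)+O_\eta(\sqrt m).
\]
Adding these bounds yields
\[
\E[W]\le\big(\tfrac18+O(\eta)\big)m+O_\eta(\sqrt m).
\]
This holds for every strategyproof rule, and hence for every lottery over such rules. A guarantee of $\alpha$ requires $\E[W]\ge\alpha\E[W^*]$. By \eqref{eq:opt}, this fails for any fixed $\alpha>\frac{1/8}{7/24}=\frac37$, once we take $\eta$ small and then $m$ large. $\hfill\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:budget}:}

\noindent\emph{Part (a).} Place each node in a set $S$ of sources independently with probability $\frac12$. In the two rules below, generators outside $S$ produce nothing.

For $x\in\mathbb R_+^S$, let $B(x)$ be the largest revenue $\sum_{j\notin S}d_jp_j(d_j)$ over imports $d_j\ge0$ that are feasible together with the exports $x$. Set $B(x)=-\infty$ if there are none. The function $B$ is concave and upper semicontinuous, with compact domain and $B(0)=0$. Once exports are chosen, both rules deliver them so as to attain $B$, at the prices $P_j=p_j(d_j)$.

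For $x$ in the domain of $B$, apply Lemma~\ref{lem:tree} to the exports $x$ and the optimal imports, and put $\beta_k=\sum_jy_{kj}p_j(d_j)$. Then $\sum_k\beta_k=B(x)$. Reducing shipments is feasible and does not lower any price, so
\begin{equation}
\label{eq:xos}
B\big((\tau_kx_k)_{k\in S}\big)\ge\sum_k\tau_k\beta_k\quad\text{for all }\tau\in[0,1]^S .
\end{equation}

\textbf{The posted price rule.} Let $K$ bound all $|r_k|$ on $R$. Let $\hat x_k$ be the largest maximizer of $a_kx-C_k(x)$ on $[0,\min\{X_k,K\}]$. Among the maximizers of $B(z)-\sum_ka_kz_k$ over $0\le z\le\hat x$, choose the one of least Euclidean norm. Source $k$ produces and exports $z_k$ at the price $a_k$.

Let $z^\circ$ be the point chosen when the bound $\hat x_k$ is removed. It does not depend on the report of $k$. We claim that $z_k=\min\{\hat x_k,z_k^\circ\}$. If $z^\circ_k\le\hat x_k$, then $z=z^\circ$. If $z_k<\hat x_k<z_k^\circ$, a small step from $z$ toward $z^\circ$ would raise the objective, or preserve it and reduce the norm, which is impossible.

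The profit $a_kz_k-C_k(z_k)$ is concave and peaks at the true $\hat x_k$, so the rule is strategyproof. Its merchandising surplus is the maximum of the objective, which is non-negative. Loads and generators also have non-negative surplus. Its welfare therefore satisfies
\begin{equation}
\label{eq:post}
W_{\rm post}\ge B(z')-\sum_ka_kz'_k\quad\text{for all }0\le z'\le\hat x .
\end{equation}

\textbf{The auction.} Let $M_k$ be the monopoly profit at node $k$. Put $g_k(0)=M_k$, and $g_k(x)=-C_k(x)$ for $0<x\le X_k$. Choose $x$ to maximize the upper semicontinuous function $B(x)+\sum_kg_k(x_k)$. Define
\[
h_k(\xi)=\max_{x'_{-k}}\Big(B(\xi,x'_{-k})+\sum_{j\ne k}g_j(x'_j)\Big).
\]
If $x_k=0$, node $k$ is islanded at its monopoly price, and we set $e_k=\tilde d_k=0$. If $x_k>0$, the generator produces $x_k$ at the price
\[
P_k=\big(h_k(x_k)-h_k(0)\big)/x_k .
\]
The local load then takes $\tilde d_k=D_k(P_k)$, and $e_k=x_k-\tilde d_k$ is exported.

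A report that leads to $x_k=\xi$ earns at most $h_k(\xi)+g_k(\xi)-h_k(0)$, with $g_k$ evaluated at the true cost. A truthful report earns the maximum of this expression, which is at least $M_k\ge0$. So the rule is strategyproof.

For $x_k>0$, the same bound on the profit, applied to the reported cost, gives $P_k\ge p_k(x_k)$. Thus $0\le e\le x$, and these exports are feasible by \eqref{eq:xos}. Moreover
\[
P_kx_k\le B(x)-B(0,x_{-k})\le\beta_k .
\]
Taking $\tau_k=e_k/x_k$ in \eqref{eq:xos} (and $\tau_k=0$ if $x_k=0$) gives $B(e)\ge\sum_kP_ke_k$. So there is no deficit.

\textbf{Diverted power.} We claim that $\tilde d\le\hat x$. Suppose that $\hat x_k<\tilde d_k\le x_k$. Then $P_k<p_k(\hat x_k)\le a_k$, and $C_k(x_k)-C_k(\hat x_k)>a_k(x_k-\hat x_k)$. Hence
\[
P_kx_k-C_k(x_k)<p_k(\hat x_k)\hat x_k-C_k(\hat x_k)\le M_k,
\]
a contradiction.

Also $\frac12b_k\tilde d_k^{\,2}\le A_k$. Indeed, if $\tilde d_k>0$, the price $P_k=p_k(\tilde d_k)$ covers the average cost of $x_k$, and hence that of $\tilde d_k$. So $U_k(\tilde d_k)-C_k(\tilde d_k)\ge\frac12b_k\tilde d_k^{\,2}$.

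Utility outside $S$ is at least revenue, and an islanded node has welfare at least $M_k$. The welfare of the auction thus satisfies
\[
W_{\rm auc}\ge B(e)+\sum_{k\in S}\big(a_k\tilde d_k-A_k+g_k(x_k)\big).
\]
Add \eqref{eq:post} with $z'=\tilde d$. By \eqref{eq:xos}, $B(e)+B(\tilde d)\ge B(x)$. Since $g_k\ge-C_k$, we obtain
\begin{equation}
\label{eq:sum}
W_{\rm auc}+W_{\rm post}\ge\Gamma_S-\sum_{k\in S}A_k,
\end{equation}
where $\Gamma_S=\max_{x'}\big(B(x')-\sum_{k\in S}C_k(x'_k)\big)$.

\textbf{Averaging over $S$.} Let $r^*$ be the re-balancing vector of a welfare-maximizing allocation. Its imports are $\iota_j=(r_j^*)_+$ and its exports are $\chi_k=(-r_k^*)_+$. By Lemma~\ref{lem:node}(a),
\[
\sum_jU_j(\iota_j)-\sum_kC_k(\chi_k)\ge W^*-A .
\]
Apply Lemma~\ref{lem:tree} to $(\chi,\iota)$, and keep only the shipments from $S$ to its complement. Each survives with probability $\frac14$. Let $\chi'$ and $\iota'$ be the surviving totals, and ship half of them. At importing nodes $j$ and exporting nodes $k$,
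\begin{gather*}
\frac{\iota_j'}{2}\,p_j\Big(\frac{\iota_j'}{2}\Big)=\frac{U_j(\iota_j')}{2}\ge\frac{\iota_j'}{2\iota_j}U_j(\iota_j),\\
C_k\Big(\frac{\chi_k'}{2}\Big)\le\frac{\chi_k'}{2\chi_k}C_k(\chi_k).
\end{gather*}
Hence $\E[\Gamma_S]\ge(W^*-A)/8$. By \eqref{eq:sum},
\[
\E[W_{\rm auc}+W_{\rm post}]\ge(W^*-5A)/8 .
\]
Use each of the two rules with probability $\frac6{17}$. With probability $\frac5{17}$ use the islanding rule, whose merchandising surplus is zero. Then
\[
\E[W]\ge\tfrac6{17}\cdot\tfrac18(W^*-5A)+\tfrac5{17}\cdot\tfrac34A=\tfrac3{68}W^* .
\]

\noindent\emph{Part (b).} Take the fan network with $\eta=1$ and $m=n-1$. Let $a_0=\frac52$, $b_0=1/m^2$, and $a_k=b_k=1$ for $k\ge1$. The costs are $c_kq_k$, with the $c_k$ independent and uniform on $\{1,3\}$. Exporting one unit from every node $k\ge1$ shows that $\E[W^*]\ge(m-1)/2$.

Fix a strategyproof rule with no deficit. If $q_k>0$, then $P_k\ge1$ and $d_k=0$. If $q_k=0$, then $d_k\le2/m$ by \eqref{eq:fan}. So these loads pay and gain at most $2$ in total, and $|q_k-s|\le4/m$.

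Given $c_{-k}$, let $q(c)$ and $\rho(c)$ be the output and revenue of generator $k$. Strategyproofness gives $\rho(3)\ge3q(3)$ and $\rho(1)\ge q(1)+2q(3)$. Its expected revenue is therefore at least $\E[(2c_k-1)q_k]$. The variables $2c_k-1$ are independent with mean $3$, so the absence of a deficit implies
\begin{align*}
0&\le\E\Big[s\Big(\tfrac52m-\sum_k(2c_k-1)\Big)\Big]+O(1)\\
&\le-\tfrac m2\,\E[s]+O(\sqrt m).
\end{align*}
Thus $\E[W]\le\frac52m\,\E[s]+2=O(\sqrt m)$. The same bound holds for lotteries, and comparison with $\E[W^*]$ completes the proof. $\hfill\blacksquare$

\begin{thebibliography}{99}

\bibitem{groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.

\bibitem{bose} S. Bose, D. Cai, S. Low, and A. Wierman, ``The role of a market maker in networked Cournot competition,'' arXiv:1403.7286, 2014.

\bibitem{cai} D. Cai, S. Bose, and A. Wierman, ``On the role of a market maker in networked Cournot competition,'' arXiv:1701.08896, 2017.

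\bibitem{como} G. Como, F. Fagnani, L. Massai, and M. Vanelli, ``Equilibria in network-constrained markets with a system operator,'' arXiv:2501.00191, 2025.

\bibitem{bbs} S. Borenstein, J. Bushnell, and S. Stoft, ``The competitive effects of transmission capacity in a deregulated electricity industry,'' \emph{RAND Journal of Economics}, vol.~31, 2000.

\bibitem{pang} J. Pang, W. Lin, H. Fu, J. Kleeman, E. Bitar, and A. Wierman, ``Transparency and control in platforms for networked markets,'' arXiv:1903.04574, 2019.

\bibitem{tang} W. Tang and R. Jain, ``A Nash equilibrium need not exist in the locational marginal pricing mechanism,'' arXiv:1310.4282, 2013.

\bibitem{lin} W. Lin and E. Bitar, ``A structural characterization of market power in electric power networks,'' arXiv:1709.09302, 2017.

\bibitem{jt} R. Johari and J. N. Tsitsiklis, ``Parameterized supply function bidding: Equilibrium and efficiency,'' \emph{Operations Research}, vol.~59, 2011.

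\bibitem{loeb} M. Loeb and W. A. Magat, ``A decentralized method for utility regulation,'' \emph{Journal of Law and Economics}, vol.~22, 1979.

\bibitem{karaca} O. Karaca and M. Kamgarpour, ``Core-selecting mechanisms in electricity markets,'' arXiv:1811.09646, 2018.

\bibitem{heymann} B. Heymann and A. Jofr\'e, ``Optimal auctions for networked markets with externalities,'' arXiv:1907.10080, 2019.

\bibitem{anton} J. J. Anton and P. J. Gertler, ``External markets and regulation,'' \emph{Journal of Public Economics}, vol.~37, 1988.

\bibitem{amador} M. Amador and K. Bagwell, ``Regulating a monopolist with uncertain costs without transfers,'' \emph{Theoretical Economics}, vol.~17, 2022.

\bibitem{myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, 1981.

\bibitem{rob} R. Rob, ``Pollution claim settlements under private information,'' \emph{Journal of Economic Theory}, vol.~47, 1989.

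\bibitem{mailath} G. J. Mailath and A. Postlewaite, ``Asymmetric information bargaining problems with many agents,'' \emph{Review of Economic Studies}, vol.~57, 1990.

\end{thebibliography}
\end{document}
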